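# Two-sample tests with many hidden spikes: statistical and low-degree thresholds in a Gaussian block model

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider two-sample tests for high-dimensional Gaussian means when the common covariance matrix may have more spiked eigenvalues than there are observations. In our model, about half of the variables fall at random into $k$ hidden blocks of size about $s$, with correlations $\pm\rho$ inside a block. A random mean difference is spread over the other variables, and power is averaged over the blocks and the mean difference. With $n$ observations, the known parameters scale as $k=n^{a}$, $\rho=n^{-b}$ and $s=n^{c}$, where $c>2b$ and $b\ne 1/2,1$.

We determine when the distance-based test, which ignores the spikes, can be beaten. There are two explicit thresholds, $a_{\rm low}\le a_{\rm stat}$. If $a<a_{\rm stat}$, a test that is valid in finite samples detects signals smaller by a power of $n$. If $a>a_{\rm stat}$, no test has higher asymptotic power than the distance-based test. The same dichotomy holds at $a_{\rm low}$ for polynomials of degree at most a small power of $n$, and below $a_{\rm low}$ the improvement is attained in polynomial time. The two thresholds differ in general, which gives low-degree evidence of a computational barrier caused by the unknown covariance matrix.

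## 1. Introduction

For high-dimension, low-sample-size data, the power of a test for means depends heavily on the eigenvalues of the covariance matrix. Suppose we have independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ unknown. Let $n=n_1+n_2$. We consider
$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2.\tag{1.1}$$
The distance-based test of Bai and Saranadasa (1996) and Chen and Qin (2010) standardizes an unbiased estimator of $\|\mu_1-\mu_2\|^2$. Its null variance is proportional to $\mathrm{tr}(\Sigma^2)$, so spiked eigenvalues reduce its power.

Let $\lambda_1$ be the largest eigenvalue of $\Sigma$. Aoshima and Yata (2018) distinguished two models. In the strongly spiked eigenvalue (SSE) model, $\lambda_1^2/\mathrm{tr}(\Sigma^2)$ stays away from zero, and they gained power by removing a fixed number of spikes. In the non-SSE (NSSE) model the ratio tends to zero. There they compared weight matrices $A$ for the squared distance and recommended $A=I_p$, partly because $\Sigma^{-1}$ is hard to estimate.

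A matrix with $k\to\infty$ spikes of equal size is NSSE, even if the spikes account for almost all of $\mathrm{tr}(\Sigma^2)$. If $k>n$, there are too few sample eigenvectors to project them out. Is it then best to ignore the spikes? If not, can a better test be computed?

We study these questions in a model with hidden blocks of correlated variables. There are $k=n^a$ blocks of size about $s=n^c$, with correlations $\pm\rho=\pm n^{-b}$, where $c>2b$ and $b\neq 1/2,1$. The mean difference is random and orthogonal to the spikes. The critical numbers of spikes are
$$\sup_{m\ \rm odd}\,n^m\min\{1,s\rho^{m+1}\}\qquad\text{and}\qquad \sup_{m\ \rm odd}\,n^m\min\{1,s\rho^{m+1}\}^2.\tag{1.2}$$
The first applies to all tests, and the second to low-degree polynomials. If $k$ is below a critical number by a power of $n$, the distance-based test is beaten by a power of $n$. If $k$ is above it by a power of $n$, the distance-based test is asymptotically most powerful in the corresponding class, including the constant. Both numbers can be much larger than $n$.

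Related tests remove a fixed number of spikes (Wang and Xu, 2018) or shrink the sample spectrum when $p$ and $n$ are comparable (Li et al., 2020; Robinson and Latimer, 2025). Maximin power with unknown spike directions is studied in arXiv:2612.45183. Other procedures estimate a sparse covariance or precision matrix (Bickel and Levina, 2008; Cai, Liu and Xia, 2014). In our model with $b>1/2$, every correlation is far below its sampling error.

Computational barriers are known or conjectured for sparse principal components (Berthet and Rigollet, 2013), clustering (Even, Giraud and Verzelen, 2024), tensor decomposition (Wein, 2023) and functionals in sparse regression (Xie and Huang, 2026). We know of no earlier result of this kind for (1.1) with dense alternatives, and the thresholds (1.2) appear to be new.

Section 2 defines the model and the thresholds. Section 3 gives test procedures that beat the distance-based test. Section 4 gives the matching lower bounds and a consequence for the SSE model. Section 5 concludes. All proofs are in the appendices.

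## 2. A Model with Many Spikes

### 2.1. Hidden Blocks

An orthogonal transformation of the observations gives independent normal vectors $y_0,\dots,y_{n-1}$ with covariance matrix $\Sigma$. Here $y_0$ is the standardized difference of the sample means, and
$$E(y_0)=\delta=(1/n_1+1/n_2)^{-1/2}(\mu_1-\mu_2).$$
The residuals $y_1,\dots,y_{n-2}$ have mean zero. The vector $y_{n-1}$ is the scaled grand mean. Our tests do not use it. We set its mean to zero, which can only help competing tests.

Each variable, independently, is *free* with probability $1/2$. Otherwise it receives a uniformly chosen block in $\{1,\dots,k\}$ and a uniformly chosen sign. All variances are one. Two variables in the same block have correlation $\rho$ times the product of their signs, and all other correlations are zero. The expected block size is $s=p/(2k)$, so $\Sigma$ has $k$ spikes of size about $s\rho$.

The coordinates $\delta_j$ are independent $N(0,\tau)$ for the free variables and zero for the others. Hence removing the spikes would lose no signal. We write $P_\tau$ and $E_\tau$ for the joint law and expectation, and call $E_\tau(\varphi)$ the power of a test $\varphi$. The null hypothesis is $\tau=0$. We assume the following throughout.

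**(A-i)** $\min(n_1,n_2)\to\infty$, $k=n^{a+o(1)}$, $\rho=n^{-b+o(1)}$ and $s=n^{c+o(1)}$, where $a,b>0$ and $c>2b$ are fixed.

The condition $c>2b$ says that the spikes dominate $\mathrm{tr}(\Sigma^2)$. Tests may depend on $k,\rho,a,b,c$, but the blocks and signs are unknown.

The model has a latent representation. Let $F=(f_1,\dots,f_k)$ have independent $N_n(0,I_n)$ columns, and let $\xi_j=(y_{0j},\dots,y_{n-1,j})^T$. Given $F$, the vectors $\xi_1,\dots,\xi_p$ are i.i.d. with law
$$\frac12N_n(0,I_n+\tau e_0e_0^T)+\frac1{4k}\sum_{\ell=1}^k\sum_{\pm}N_n\big(\pm\rho^{1/2}f_\ell,\,(1-\rho)I_n\big),\tag{2.1}$$
where $e_0$ is the unit vector of row $0$. We write $g=(g_1,\dots,g_k)^T$ for row $0$ of $F$.

### 2.2. Benchmarks and Thresholds

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put
$$\tau_I=\rho(2/k)^{1/2}\quad\text{and}\quad\tau_\star=2p^{-1/2}.$$

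**Proposition 1.** *Assume (A-i). If $\tau=O(\tau_I)$, the distance-based test has power $\Phi(\tau/\tau_I-z_\alpha)+o(1)$. The most powerful level $\alpha$ test that is told the blocks has power $\Phi(\tau/\tau_\star-z_\alpha)+o(1)$.*

Thus ignoring the spikes costs a factor $\tau_I/\tau_\star=\rho s^{1/2}=n^{c/2-b+o(1)}$ in the squared mean difference. The exponents of (1.2) are
$$a_{\rm stat}=\sup_{m=1,3,\dots}\big[m-\{b(m+1)-c\}_+\big],\qquad a_{\rm low}=\sup_{m=1,3,\dots}\big[m-2\{b(m+1)-c\}_+\big].$$
We have $1\le a_{\rm low}\le a_{\rm stat}$. Also $a_{\rm stat}=\infty$ if $b<1$, and $a_{\rm low}=\infty$ if $b<1/2$.

Let $d_0\ge2$ be the largest even integer with $bd_0\le c$, and let $\chi=b(d_0+2)-c>0$. Then
$$a_{\rm stat}=d_0-1+(2-\chi)_+\ \ (b>1),\qquad a_{\rm low}=d_0-1+(2-2\chi)_+\ \ (b>1/2).\tag{2.2}$$

## 3. Test Procedures for the Model with Many Spikes

### 3.1. Test Procedure by a Weight Matrix

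Let $r=\lceil\log n\rceil$ and $n_0=n-r-2$. We call $y_{r+1},\dots,y_{n-2}$ the training rows, and write $x_j\in\mathbb R^{n_0}$ for the training part of $\xi_j$. Let $A$ be a symmetric matrix computed from the training rows, and let $Q(y)=y^TAy$. We test (1.1) by
$$\text{rejecting }H_0\iff \frac{1+\#\{1\le i\le r:\ Q(y_i)\ge Q(y_0)\}}{r+1}\le\alpha.\tag{3.1}$$
Under $H_0$, the values $Q(y_0),\dots,Q(y_r)$ are exchangeable. Hence the size is at most $\alpha$ for every $\Sigma$, whether or not the block model holds. By Markov's inequality, the power tends to one if $P_\tau\{Q(y_1)\ge Q(y_0)\}\to0$.

### 3.2. A Polynomial-Time Choice of $A$

Fix an odd integer $m\ge1$ and let $M=\binom{n_0}{m}$. Let $h(x)\in\mathbb R^M$ list all products of $m$ distinct coordinates of $x$. For a symmetric $M\times M$ matrix $\Pi$ and $p_1=\lfloor p/2\rfloor$, define
$$Q(y)=\frac2{p_1}\sum_{j\le p_1}y_j^2-\frac{4k}{\rho^mMp_1(p_1-1)}\sum_{j\ne j'\le p_1}y_jy_{j'}\,h(x_j)^T\Pi h(x_{j'}),\tag{3.2}$$
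where $y_j$ here denotes a coordinate of $y$. The first sum is contaminated by the spike term $\rho\|g\|^2/k$. The second sum estimates that term.

For $\Pi=I_M$, the quantity $h(x_j)^Th(x_{j'})/M$ is an unbiased estimator of the $m$th power of a correlation. It is an elementary symmetric polynomial, so the test takes $O(np^2)$ arithmetic operations. No block or eigenvector is estimated. Let
$$\sigma_m^2=\frac1p+\frac{\rho^2}{kn}+\frac{\rho^2}{n^m\min\{1,s\rho^{m+1}\}^2}.$$

**Theorem 1.** *Assume (A-i), and let $\Pi=I_M$ and $0\le\tau\le1$. The polynomial $Q(y_0)-Q(y_1)$, of degree $2m+2$, has mean $\tau$ and variance $O(\sigma_m^2)$ under $P_\tau$. The test (3.1) has power tending to one if $\tau/\sigma_m\to\infty$. In particular, if $a<a_{\rm low}$, there are $m$ and $\varepsilon>0$ for which the power tends to one at $\tau=n^{-\varepsilon}\tau_I$.*

At this value of $\tau$, the power of the distance-based test tends to $\alpha$. The choice $m=1$ helps for $a<1$. Higher powers of the correlations are what allow more than $n$ spikes.

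### 3.3. Choice of $A$ by Exhaustive Search

One can do better by searching the unit sphere of $\mathbb R^{n_0}$ for the latent vectors $f_\ell$. The search in part (ii) below maximizes a moment tensor, as in tensor principal component analysis (Montanari and Richard, 2014).

**Theorem 2.** *Assume (A-i).*

*(i) If $b<1$, there is a choice of $A$ for which the test (3.1) has power $\Phi(\tau/\tau_\star-z_\alpha)+o(1)$. If $b<1/2$, it can be computed in polynomial time.*

*(ii) If $b>1$ and $a<a_{\rm stat}$, there are a choice of $A$ and $\varepsilon>0$ for which the test (3.1) has power tending to one at $\tau=n^{-\varepsilon}\tau_I$.*

## 4. Optimality of the Distance-Based Test

### 4.1. Optimality among All Tests

**Theorem 3.** *Assume (A-i), $b>1$ and $a>a_{\rm stat}$. Let $\tau/\tau_I\to\eta\in[0,\infty)$. Every sequence of tests with $E_0(\varphi)\le\alpha+o(1)$ satisfies*
$$E_\tau(\varphi)\le\Phi(\eta-z_\alpha)+o(1).$$

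The proof shows that the mean difference cannot be told apart from a slight increase in the variance of the latent row $g$.

### 4.2. Optimality among Low-Degree Tests

Polynomials of degree somewhat larger than the logarithm of the input size are a standard proxy for polynomial-time algorithms; see Kunisky, Wein and Bandeira (2022). Define
$$\mathrm{Adv}_D(\tau)=\sup_G\frac{|E_\tau(G)-E_0(G)|}{\{\mathrm{Var}_0(G)\}^{1/2}},$$
where $G$ ranges over nonconstant polynomials of degree at most $D$ in the $np$ data entries. We say that a sequence of tests $\varphi$ *has degree $D$* if there are polynomials $G$ of degree at most $D$ with
$$E_0(G-\varphi)^2+E_\tau|G-\varphi|\to0.$$

**Theorem 4.** *Assume (A-i) and $b>1/2$.*

*(i) Let $a>a_{\rm low}$. There is $\gamma>0$ such that, for $D=\lfloor n^\gamma\rfloor$ and $\tau/\tau_I\to\eta\in[0,\infty)$,*
$$\mathrm{Adv}_D(\tau)\le(e^{\eta^2}-1)^{1/2}+o(1).$$
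*Every sequence of tests of degree $D$ with $E_0(\varphi)\le\alpha+o(1)$ has power at most $\Phi(\eta-z_\alpha)+o(1)$. The distance-based test has degree $D$ and attains this bound.*

*(ii) Let $(1+a_{\rm low})/2<a\le a_{\rm low}$. For every $\varepsilon>0$ there is $\gamma>0$ such that $\mathrm{Adv}_D(\tau)\to0$ for $D=\lfloor n^\gamma\rfloor$ and $\tau\le\rho\,n^{-a_{\rm low}/2-\varepsilon}$.*

Part (ii) shows that, in its range, low-degree polynomials cannot improve the exponent of the last term of $\sigma_m^2$ for the best $m$.

**Remark 1.** Theorem 4 is an unconditional statement about polynomials. Its extension to all polynomial-time tests is a conjecture that we do not prove. Moitra and Wein (2023) discuss how low-degree bounds relate to exact power functions.

**Remark 2.** Both hypotheses contain hidden blocks, as in Rush et al. (2023), and the dominant noise comes from the hidden components themselves, as in Wein (2023). Like Sohn and Wein (2025), who build on Schramm and Wein (2022), we bound all polynomials by exhibiting a dual function of the latent variables. We organize it by tensor networks; compare Kunisky, Moore and Wein (2024). Our main step is to obtain the dual function by inverting a cumulant expansion up to order $d_0$.

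### 4.3. The Gap between the Thresholds

By combining Theorems 2 and 4, we have the following result.

**Corollary 1.** *Assume (A-i), $b>1/2$, $b\ne1$ and $a_{\rm low}<a<a_{\rm stat}$. There are $\varepsilon,\gamma>0$ such that, at $\tau=n^{-\varepsilon}\tau_I$, a test of the form (3.1) has power tending to one while $\mathrm{Adv}_{\lfloor n^\gamma\rfloor}(\tau)\to0$. If $b<1$, any $\varepsilon\in(0,c/2-b)$ can be used.*

The following table gives three examples.

| $(b,c)$ | $a_{\rm low}$ | $a_{\rm stat}$ | Consequence |
|---|---|---|---|
| $(3/4,\,2)$ | $1$ | $\infty$ | For $a>1$, low-degree tests lose a factor $n^{1/4+o(1)}$. |
| $(3/4,\,3)$ | $3$ | $\infty$ | The polynomial-time test helps with nearly $n^3$ spikes. |
| $(2,\,7)$ | $1$ | $2$ | For $1<a<2$ there is a gap, although every spike exceeds $p^{1/2}$. |

**Remark 3.** The lower bounds extend to an SSE model. Replace $\Sigma$ by $\Sigma+\lambda uu^T$, where $u$ is a nonrandom unit vector and $\lambda=n^{1/4}k^{1/2}s\rho$. This adds independent noise to the data. Averaging a test or polynomial over that noise shows that the upper bounds on power and on $\mathrm{Adv}_D$ remain valid.

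By interlacing, the squared eigenvalues after the first sum to $ks^2\rho^2\{1+o_P(1)\}$. Theorem 6 of Aoshima and Yata (2018) then applies with one strong spike and gives their test the power $\Phi(\eta-z_\alpha)+o(1)$. Thus their test attains the power bounds of Theorems 3 and 4(i), under the respective conditions.

## 5. Conclusion

In the Gaussian block model, the recommendation $A=I_p$ has a precise range of validity. For $a<a_{\rm low}$, a simple weight matrix does better. For $a_{\rm low}<a<a_{\rm stat}$, a better weight matrix exists, but low-degree tests gain nothing. For $a>a_{\rm stat}$, no test gains anything. The ratio $\lambda_1^2/\mathrm{tr}(\Sigma^2)$ tends to zero in all three ranges, so it does not determine whether the spikes are worth treating.

We have not settled the boundary cases $b=1/2$, $b=1$, $a=a_{\rm low}$ and $a=a_{\rm stat}$. Below the thresholds, the best detection rate is identified only in the cases covered by Theorems 2(i) and 4(ii). Adaptation to unknown $k$ and $\rho$, and extensions to non-Gaussian data, remain open.

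## Appendix A

In this appendix, we prove the results of Sections 2 and 3.

In all appendices, $C$ denotes a constant that does not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/n$. We write $X\prec t$ if $|X|\le n^\varepsilon t$ w.o.p. for every $\varepsilon>0$. For the polynomially bounded quantities below, such a bound also holds in every fixed moment.

We use Gaussian hypercontractivity: $\|G\|_q\le(q-1)^{d/2}\|G\|_2$ for a polynomial $G$ of degree $d$ and $q\ge2$ (Janson, 1997). Matrix norms are operator norms unless marked $F$ for Frobenius.

**Lemma A.1.** *Let $\phi$ be a vector of $K\le n^C$ orthonormal polynomials of bounded degree in a standard normal vector, and let $f_1,\dots,f_k$ be independent copies of that vector. Then*
$$\max_\ell\|\phi(f_\ell)\|^2\prec K\quad\text{and}\quad\Big\|\sum_\ell\phi(f_\ell)\phi(f_\ell)^T-kI_K\Big\|\prec(kK)^{1/2}+K.$$

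*Proof.* The first bound follows from hypercontractivity. For the second, truncate at $\|\phi\|^2\le n^\varepsilon K$, which changes the mean by less than any power of $1/n$. The truncated summands have norm at most $n^\varepsilon K$, and their total matrix variance is at most $n^\varepsilon kK$. The matrix Bernstein inequality (Tropp, 2012) gives the result. $\square$

**Lemma A.2.** *Let $X_1,\dots,X_K$, $K\le n^C$, be i.i.d. in $\mathbb R^{n_0}$ with $E\exp\{(w^TX_1)^2/C\}\le2$ for all unit $w$. Let $L=\log n$. Then, w.o.p.,*
$$\sup_{\|w\|=1}\sum_j(w^TX_j)^21\{|w^TX_j|>L\}\le Cn.\tag{A.1}$$
*If $q$ is a fixed polynomial and $q_L(t)=q(\max\{-L,\min(t,L)\})$, then*
$$\sup_{\|w\|=1}\Big|\sum_jq_L(w^TX_j)-K\,Eq(w^TX_1)\Big|\prec(Kn)^{1/2}.\tag{A.2}$$

*Proof.* For fixed $w$ and a fixed index set $S$, we have $P\{\sum_{j\in S}(w^TX_j)^2>t\}\le2^{|S|}e^{-t/C}$. Take a union bound over $S$ and over a $1/2$-net of the sphere. This gives, w.o.p.,
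$$\sum_{j\in S}(w^TX_j)^2\le C(n+|S|\log n)\quad\text{for all }S\text{ and }w.$$
For the set of indices in (A.1), the left side is at least $|S|L^2$, so the last term can be absorbed.

The function $q_L$ and its Lipschitz constant are bounded by a power of $L$. Also, $Eq_L-Eq$ is smaller than any power of $1/n$. Hoeffding's inequality on an $n^{-C'}$-net, with $C'$ large, proves (A.2). $\square$

*Proof of Proposition 1.* W.o.p., all block sizes are $s\{1+o(1)\}$ and there are $ks\{1+o(1)\}$ free variables. Hence $\mathrm{tr}(\Sigma^2)=ks^2\rho^2\{1+o(1)\}$, $\lambda_1^2/\mathrm{tr}(\Sigma^2)\to0$ and $\|\delta\|^2=\tau ks\{1+o_P(1)\}$. In this situation, Corollary 2 of Aoshima and Yata (2018) gives the conditional power
$$\Phi\big[\|\delta\|^2/\{2\,\mathrm{tr}(\Sigma^2)\}^{1/2}-z_\alpha\big]+o(1).$$
This proves the first claim.

Given the blocks, the likelihood ratio is increasing in $\sum_{j\ \rm free}y_{0j}^2$. This sum is $1+\tau$ times a chi-squared variable with about $p/2$ degrees of freedom, which proves the second claim. $\square$

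For the rest of this appendix, $f_\ell$ denotes the training part of the $\ell$th column of $F$.

*Proof of Theorem 1.* We first allow $\Pi$ to be any function of $\{x_j:j>p_1\}$. Let $\mathcal F$ be generated by $f_1,\dots,f_k$ and $\Pi$. Put
$$H=M^{-1/2}[h(f_1),\dots,h(f_k)],\qquad B=I_k-H^T\Pi H,\qquad\zeta_j=y_{0j}h(x_j).$$
Since $m$ is odd, (2.1) gives, for $j\le p_1$,
$$\bar\zeta=E(\zeta_j\mid\mathcal F,g)=\frac{\rho^{(m+1)/2}M^{1/2}}{2k}Hg.$$
It follows that
$$E\{Q(y_0)\mid\mathcal F,g\}=2-\rho+\tau+(\rho/k)g^TBg.$$
Let $q_0=2-\rho+(\rho/k)\mathrm{tr}(B)$. We use $\mathrm{Var}(g^TBg\mid\mathcal F)=2\|B\|_F^2$ and the variance formula for a U-statistic of order two. These give
$$E[\{Q(y_0)-q_0-\tau\}^2\mid\mathcal F]\le\frac{C\rho^2\|B\|_F^2}{k^2}+\frac Cp+\frac{Ck^2}{\rho^{2m}M^2}E\Big\{\frac{(\zeta_1^T\Pi\bar\zeta)^2}{p}+\frac{(\zeta_1^T\Pi\zeta_2)^2}{p^2}\,\Big|\,\mathcal F\Big\}.\tag{A.3}$$
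The corresponding bound holds for $Q(y_1)$, with the same $q_0$ and with $\tau=0$.

Now let $\Pi=I_M$. The entries of $B$ have mean zero. Their variance is $O(1/n)$ on the diagonal and $1/M$ off it. Hence
$$E\|I_k-H^TH\|_F^2\le C(k/n+k^2/M).\tag{A.4}$$
If $x,x'$ are jointly normal standard vectors with cross-covariance $tI$, then
$$E\{h(x)^Th(x')\}^2=\sum_{|S|=|S'|=m}(1+2t^2)^{|S\cap S'|}t^{2|S\setminus S'|}\le CM(1+Mt^{2m}).$$

Given the blocks and signs, different rows are independent. Two variables share a block with probability $1/(4k)$, in which case $t=\pm\rho$. Otherwise $t=0$. Therefore
$$E(\zeta_1^T\zeta_2)^2\le CM(1+M\rho^{2m}/k).$$
In $\zeta_1^T\bar\zeta$, the $k$ terms $g_\ell\,\zeta_1^Th(f_\ell)$ are orthogonal. At most one of them has $t=\pm\rho^{1/2}$, and the rest have $t=0$. Therefore
$$E(\zeta_1^T\bar\zeta)^2\le C\rho^{m+1}M(k+M\rho^m)/k^2.$$
Since $p=2ks$, the expectation of (A.3) is at most a constant times
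$$\frac1p+\frac{\rho^2}{kn}+\frac{\rho^2}M\Big\{1+\frac1{s\rho^{m+1}}+\frac1{(s\rho^{m+1})^2}\Big\}=O(\sigma_m^2).$$
This proves the claims on the mean and variance, and Chebyshev's inequality gives the claim on power. If $a<a_{\rm low}$, then for some $m$ each term of $\sigma_m^2$ is smaller than $\rho^2/k$ by a power of $n$. $\square$

*Proof of Theorem 2(i).* Let $u_\ell=f_\ell/\|f_\ell\|$ and $R=(\rho n_0)^{1/2}$. Since $b<1$, $R$ grows as a power of $n$. Split the variables into two halves. Let $\mathcal W$ be the set of unit vectors $w$ such that $|w^Tx_j|\ge0.95R$ for at least $s/4$ variables of the first half.

Apply (A.1) to the noise parts of the $x_j$. W.o.p., for every $w$, at most $C/\rho=o(s)$ of them have a projection larger than $0.01R$ in absolute value. Also, $\|f_\ell\|^2=n_0\{1+o(1)\}$, and each block has about $s/2$ members in each half. Consequently every $u_\ell$ lies in $\mathcal W$, and every $w\in\mathcal W$ satisfies $|w^Tu_\ell|\ge0.9$ for some $\ell$.

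Choose a maximal subset of $\mathcal W$ whose pairwise inner products are at most $0.6$ in absolute value. Two points associated with the same $\ell$ have absolute inner product at least $0.62$, so the subset has at most $k$ points. By maximality, each $u_\ell$ has absolute inner product above $0.6$ with one of them.

Declare a variable in the second half free if $|w^Tx_j|\le R/2$ for all chosen $w$. Its noise is independent of the chosen points, so all noise projections are at most $\log n$ w.o.p. Hence all variables in the second half are classified correctly w.o.p. Exchange the halves to classify the others.

Let $A$ be the coordinate projection on the variables declared free. W.o.p., $Q$ is the optimal statistic in Proposition 1. Since $r\to\infty$, the test (3.1) has the same asymptotic power.

If $b<1/2$, declare $j$ free when $\max_{j'\ne j}|x_j^Tx_{j'}|/n_0\le\rho/2$. This rule is correct w.o.p., because all sample covariances have error $\prec n^{-1/2}$. $\square$

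*Proof of Theorem 2(ii).* If $a<d_0-1$, Theorem 1 applies. Otherwise put $d=d_0+2$ and $m=d-1$. By (2.2) and $c>bd/2$, there is $\varepsilon_1>0$ such that, for large $n$,
$$\Big(\frac{k}{n^ms\rho^d}\Big)^{1/2}+\Big(\frac k{n^m}\Big)^{1/2}+\frac1{s\rho^{d/2}}+n^{-1/4}\le n^{-2\varepsilon_1}.\tag{A.5}$$
Let $\mathrm{He}_d$ be the monic Hermite polynomial. For unit $w$, define
$$\hat\Lambda(w)=\frac{2k}{(p-p_1)(\rho n_0)^{d/2}}\sum_{j>p_1}\mathrm{He}_d(w^Tx_j),\qquad\Lambda(w)=n_0^{-d/2}\sum_\ell\mathrm{He}_d(w^Tf_\ell).$$
Then $E\{\hat\Lambda(w)\mid F\}=\Lambda(w)$.

Since $b>1$, we have $\rho\|f_\ell\|^2\le1$ for all $\ell$ w.o.p. Thus Lemma A.2 applies to the $x_j$ given $F$. For $|t|>L$, we have $0\le\mathrm{He}_d(t)-\mathrm{He}_d(L)\le t^d$. Hence
$$\sup_w|\hat\Lambda(w)-\Lambda(w)|\prec\frac{(pn)^{1/2}+n^{d/2}}{s(\rho n)^{d/2}}=O(n^{-2\varepsilon_1}).$$

Next apply Lemma A.2 to the $f_\ell$, and put $t_\ell=w^Tf_\ell/n_0^{1/2}$. Up to errors $\prec n^{-2\varepsilon_1}$, we obtain $\Lambda(u_\ell)\ge1$ and
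$$\Lambda(w)\le\sum_{\ell:\,|w^Tf_\ell|>L}t_\ell^d.$$
By (A.1), the terms with $|t_\ell|\le n^{-1/8}$ contribute $O(n^{-1/4})$, and there are $O(n^{1/4})$ other terms. The entries of the Gram matrix of the vectors $f_\ell/n_0^{1/2}$ differ from those of $I_k$ by $\prec n^{-1/2}$. So the other terms satisfy $\sum t_\ell^2\le1$, up to an error $\prec n^{-1/4}$. Therefore $\Lambda(w)\le\max_\ell|t_\ell|^{d-2}$, up to an error $\prec n^{-2\varepsilon_1}$.

Thus, w.o.p., the set $\{w:\hat\Lambda(w)\ge1-n^{-\varepsilon_1}\}$ contains every $u_\ell$, and each of its points is within $Cn^{-\varepsilon_1/2}$ of some $\pm u_\ell$. Among all $w_1,\dots,w_k$ in this set with $|w_\ell^Tw_{\ell'}|\le1/2$ for $\ell\neq\ell'$, choose those minimizing the norm of
$$\hat H=M^{-1/2}[h(n_0^{1/2}w_1),\dots,h(n_0^{1/2}w_k)].$$
Use $\Pi=\hat H\hat H^T$ in (3.2), or $\Pi=0$ if no choice exists.

Lemma A.1 gives $\|H\|\prec1$. The $u_\ell$ are a feasible choice, so $\|\hat H\|\prec1$ as well. Relabelling the $w_\ell$ and changing their signs does not change $\Pi$. After doing so, we have $\|\hat H-H\|_F^2\le Ckn^{-\varepsilon_1}$, because $w\mapsto M^{-1/2}h(n_0^{1/2}w)$ has a bounded Lipschitz constant on bounded sets. Write
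$$B=\{I_k-(H^TH)^2\}+H^T(HH^T-\hat H\hat H^T)H.$$
Then (A.4), (A.5) and hypercontractivity give $\|B\|_F^2\prec kn^{-\varepsilon_1}$.

The density of $N(\pm\rho^{1/2}f_\ell,(1-\rho)I)$ with respect to $N(0,I)$ has squared $L^2$ norm
$$(1-\rho^2)^{-n_0/2}\exp\{\rho\|f_\ell\|^2/(1+\rho)\}\le C.$$
The Cauchy–Schwarz inequality and hypercontractivity then give $\|E(\zeta_1\zeta_1^T\mid\mathcal F,g)\|\le C(1+\max_\ell g_\ell^2)$. Since $\|\Pi\|\prec1$ and $\|\Pi\|_F^2\prec k$, it follows that
$$E\{(\zeta_1^T\Pi\bar\zeta)^2\mid\mathcal F\}\prec\rho^dM/k\quad\text{and}\quad E\{(\zeta_1^T\Pi\zeta_2)^2\mid\mathcal F\}\prec k.$$
Hence the right side of (A.3) is
$$\prec\frac{\rho^2}k\Big\{n^{-\varepsilon_1}+\frac1{s\rho^2}+\frac k{Ms\rho^d}+\Big(\frac k{Ms\rho^d}\Big)^2\Big\}.$$
The expression in braces is at most a negative power of $n$. Chebyshev's inequality, given $\mathcal F$, completes the proof. $\square$

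## Appendix B

*Proof of Theorem 3.* Let $v_1=\tau/\rho=O(k^{-1/2})$. For $0\le v\le v_1$, let $E^{(v)}$ refer to the model (2.1) with signal $\rho v$ and with $g\sim N_k(0,\sigma^2I_k)$, where $\sigma^2=1+v_1-v$. The other rows of $F$ remain standard normal. Then $E^{(v_1)}=E_\tau$.

The model at $v=0$ differs from $P_0$ only in the law of $g$. The Neyman–Pearson lemma, applied to $g$, gives
$$E^{(0)}(\varphi)\le\Phi\{v_1(k/2)^{1/2}-z_\alpha\}+o(1)=\Phi(\eta-z_\alpha)+o(1).$$
It therefore suffices to show that, uniformly in $v$ and $\varphi$,
$$\frac d{dv}E^{(v)}(\varphi)=o(k^{1/2}).\tag{B.1}$$
The density of $N_k(0,\sigma^2I_k)$ with respect to $N_k(0,I_k)$ is bounded in $L^2$. Hence the probability and moment bounds for standard normal $F$ remain valid under $E^{(v)}$.

*Step 1: the density of one variable.* Let $h_\nu$, $\nu\in\mathbb N^n$, be the orthonormal Hermite polynomials. By Mehler's formula, the density of (2.1) with respect to $N_n(0,I_n)$ is
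$$1+\frac12\sum_{|\nu|=2,4,\dots}\rho^{|\nu|/2}\{\bar h_\nu+q_\nu(v)\}h_\nu,\qquad\bar h_\nu=\frac1k\sum_\ell h_\nu(f_\ell).$$
Here $q_\nu(v)=\{(2i)!\}^{1/2}(v/2)^i/i!$ if $\nu=2ie_0$, and $q_\nu=0$ otherwise. The free component makes this density at least $1/3$.

Let $\beta(F,v)\in[0,1]$ be the rejection probability given $F$. Let $\nabla$ denote the gradient in $g$, and let $V=V(F,v)\in\mathbb R^k$ be polynomial in $F$. The $p$ variables are conditionally i.i.d. The Cauchy–Schwarz inequality for their score gives
$$|\partial_v\beta-V^T\nabla\beta|^2\le p\,\mathcal R,\qquad\mathcal R=\sum_{|\nu|=2,4,\dots}\rho^{|\nu|}\{q_\nu'(v)-V^T\nabla\bar h_\nu\}^2.$$
Let $W=V-g/(2\sigma^2)$. Then
$$\frac d{dv}E^{(v)}(\varphi)=E^{(v)}(\partial_v\beta-V^T\nabla\beta)+E^{(v)}(W^T\nabla\beta).$$
By Gaussian integration by parts, the last term equals $E^{(v)}\{\beta\,(W^Tg/\sigma^2-\mathrm{div}\,W)\}$. The second moment of $W^Tg/\sigma^2-\mathrm{div}\,W$ is at most $E^{(v)}(\|W\|^2+\|\nabla W\|_F^2)$; see Nualart (2006, Section 1.3). Hence
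$$\Big|\frac d{dv}E^{(v)}(\varphi)\Big|\le\{pE^{(v)}\mathcal R\}^{1/2}+\{E^{(v)}(\|W\|^2+\|\nabla W\|_F^2)\}^{1/2}.\tag{B.2}$$

*Step 2: the choice of $V$.* We choose $V$ to cancel the terms of $\mathcal R$ with $|\nu|\le d_0$. Let $\Psi$ have entries $k^{-1/2}h_\nu(f_\ell)$, with columns indexed by $\ell$ and rows indexed by those $\nu$ for which $|\nu|$ is odd and less than $d_0$. For such $\nu$,
$$V^T\nabla\bar h_{\nu+e_0}=\{(\nu_0+1)/k\}^{1/2}(\Psi V)_\nu.\tag{B.3}$$
The terms of $\mathcal R$ with $\nu_0=0$ vanish for every $V$.

Let $x$ be the vector with entries $q'_{\nu+e_0}(v)/(\nu_0+1)^{1/2}$. Then $x=x^0+O(k^{-1/2})$, where $x^0$ has the single nonzero entry $1/2$ at $\nu=e_0$. Let $\Delta=I-\Psi\Psi^T$. For a large fixed integer $K$, set
$$V=k^{1/2}\Psi^T\sum_{i=0}^{K-1}\Delta^ix,\qquad\text{so that}\qquad\Psi V=k^{1/2}(I-\Delta^K)x.$$
Put $\varepsilon_n=(n^{d_0-1}/k)^{1/2}$. This is at most a negative power of $n$, because $a>d_0-1$. Let $\Psi_\ell$ be the columns of $\Psi$, and let $\Psi'$ have columns $\Psi'_\ell=\partial\Psi_\ell/\partial g_\ell$. Lemma A.1 gives
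$$\|\Psi\|+\|\Psi'\|\prec1\quad\text{and}\quad\|\Delta\|+\max_\ell(\|\Psi_\ell\|+\|\Psi'_\ell\|)\prec\varepsilon_n.$$

*Step 3: the second term of (B.2).* Since $k^{1/2}\Psi^Tx^0=g/2$, we have $V=g/2+k^{1/2}\Psi^Tz$, where
$$z=x-x^0+\sum_{i=1}^{K-1}\Delta^ix,\qquad\|z\|\prec\varepsilon_n.$$
Write $\partial_\ell=\partial/\partial g_\ell$. Then $\partial_\ell\Delta=-\Psi'_\ell\Psi_\ell^T-\Psi_\ell\Psi_\ell'^T$. Hence $\sum_\ell\|(\partial_\ell\Delta)u\|^2\prec\varepsilon_n^2$ uniformly over unit vectors $u$. The product rule gives $\sum_\ell\|\partial_\ell z\|^2\prec\varepsilon_n^2$. Therefore
$$\|\nabla(\Psi^Tz)\|_F^2\le2\|\Psi'^Tz\|^2+2\|\Psi\|^2\sum_\ell\|\partial_\ell z\|^2\prec\varepsilon_n^2.$$
As $\sigma^2=1+O(k^{-1/2})$, we obtain $\|W\|^2+\|\nabla W\|_F^2\prec k\varepsilon_n^2$. So the second term of (B.2) is $o(k^{1/2})$.

*Step 4: the first term of (B.2).* Since $p=2ks$, we need $sE^{(v)}\mathcal R\to0$.

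By (B.3), the terms with $|\nu|\le d_0$ contribute $\prec s\varepsilon_n^{2K}$. This is negligible for large $K$.

Fix an even $d>d_0$. Apply (B.3) and Lemma A.1 to the Hermite polynomials of degree $d-1$, and use $\|V\|^2\prec k$. The terms with $|\nu|=d$ contribute
$$\prec s\rho^d(1+n^{d-1}/k).$$
This is at most a negative power of $n$, because $bd>c$ and $a>a_{\rm stat}$.

For all $d$ beyond a large constant $d_1$, bound the operator norm by the Frobenius norm. There are at most $n^{d-1}$ Hermite polynomials of degree $d-1$, each with $\|h_\nu^2\|_4\le7^{d-1}$. Also, $|q'_{2ie_0}(v)|\le iv^{i-1}$. By Hölder's inequality, these terms contribute at most $n^{o(1)}s\sum_{d>d_1}(Cn\rho)^d$ in expectation. Since $b>1$, this tends to zero for large $d_1$.

This proves (B.1). $\square$

## Appendix C

*Proof of Theorem 4.* Write $\eta_n=\tau/\tau_I$ and $t=\tau k/(2\rho)=\eta_n(k/2)^{1/2}$. In both parts of the theorem, $\eta_n$ is bounded and $a>(1+a_{\rm low})/2$. Let
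$$\mathcal L=\prod_{\ell=1}^k\{1+t(g_\ell^2-1)/k\}.$$
We shall construct a function $u$ of the data and the latent variables such that
$$E_\tau(G)=E_0(uG)\ \text{ whenever }\deg G\le D,\qquad E_0(u-\mathcal L)^2\to0.\tag{C.1}$$
We take $\gamma$ small, and in particular $D^2=o(k)$. Constants $C$ in exponents do not depend on $\gamma$.

*Step 1: an algebra in which the blocks are independent.* Let $\theta_1,\dots,\theta_p$ be vectors of $n$ indeterminates each. Let $\mathcal A$ be the span of the monomials of degree at most $D$. Multiply monomials as usual, except that the product is zero if its degree exceeds $D$ or if both factors involve the same vector $\theta_j$. Then $\mathcal A$ is a commutative, associative algebra. Elements without constant term are nilpotent. All products and exponentials of symbols below are taken in $\mathcal A$.

For a signed measure on the data, take the integral of $\exp\sum_j(\theta_j^T\xi_j-\|\theta_j\|^2/2)$ and expand it to degree $D$. We call this element of $\mathcal A$ the *symbol* of the measure. Its coefficients are Hermite moments, so it determines the integrals of all polynomials of degree at most $D$.

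Define Hermite tensors by $\exp(\theta^Tf-\|\theta\|^2/2)=\sum_d\langle\mathrm{He}_d(f),\theta^{\otimes d}\rangle/d!$. From now on, $d$ and $e$ range over positive even integers. Write $T[0]$ for the entry of a tensor $T$ with all indices equal to $0$. Put
$$J_d=\frac{\rho^{d/2}}{2k}\sum_j\theta_j^{\otimes d},\qquad U(f)=\sum_d\frac{\langle J_d,\mathrm{He}_d(f)\rangle}{d!},\qquad S=k\sum_{i\ge1}\Big(\frac{\tau}{2\rho}\Big)^i\frac{J_{2i}[0]}{i!}.$$
If $x_j\in\mathcal A$ involves only $\theta_j$ and has no constant term, then $x_j^2=0$. Hence $\prod_j(1+x_j)=\exp(\sum_jx_j)$. By (2.1), the symbol of $P_\tau$ given $F$ is therefore $\exp\{S+\sum_\ell U(f_\ell)\}$. So the symbol of $P_\tau$ is
$$e^SZ^k,\qquad\text{where }Z=E\,e^{U(f)}\text{ and }f\sim N_n(0,I_n).\tag{C.2}$$
The element $Z$ has constant term one and is invertible. Define
$$Y_d=Z^{-1}E\{\mathrm{He}_d(f)e^{U(f)}\}.$$

*Step 2: realizing products of symbols.* A *vertex* of order $e$ is the tensor $Y_e$ if $e\le d_0$, and $J_e$ if $e>d_0$. Put $\psi_e=1$ in the first case and $\psi_e=s\rho^e$ in the second.

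A *term* is an element $X=\langle T,X_1\otimes\cdots\otimes X_q\rangle$ of $\mathcal A$, where $T$ is a real tensor and the $X_i$ are vertices of orders $e_i$. A vertex of order $e$ has no monomial of degree below $e$; for $Y_e$ see (C.4). So we may discard terms whose orders sum to more than $D$. Define
$$\mathrm{cost}(X)=\|T\|_F\prod_{i=1}^q(2D)^{e_i}(\psi_{e_i}/k)^{1/2}.$$
The cost of a sum of terms is the sum of their costs. Cost is multiplicative under products.

We claim that, for each term $X$ and $i\ge0$, there is a function $u_{i,X}$ such that $u_{i,X}\,dP_0$ has symbol $Y_2[0]^iXZ^k$ and
$$\|u_{i,X}\|_2\le\{2\cdot i!\,(2/k)^i\}^{1/2}\,\mathrm{cost}(X).\tag{C.3}$$
Suppose that $X$ has $q_1$ vertices of type $Y$ and $q_2$ of type $J$. We obtain $u_{i,X}$ from $Y_2[0]^iX$ by two substitutions.

- Replace each $Y_e$ by $\mathrm{He}_e(f_\ell)$, and average over all $(i+q_1)$-tuples of distinct blocks $\ell$.
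- Replace each $J_e$ by $k^{-1}\rho^{e/2}1\{j\text{ is free}\}\mathrm{He}_e(\xi_j)$, and sum over all $q_2$-tuples of distinct variables $j$.

Given $F$, the second substitution replaces the factor of variable $j$ in the symbol by $(2k)^{-1}\rho^{e/2}\theta_j^{\otimes e}$. By the product rule of $\mathcal A$, summing over distinct $j$ multiplies the conditional symbol by the tensors $J_e$. The $f_\ell$ are independent, so the first substitution replaces one factor $Z$ by $Y_eZ$ for each chosen block. Hence the symbol is as claimed.

Under $P_0$, the substituted tensors for different blocks and different variables are independent and have mean zero. So two summands are orthogonal unless they use the same set of blocks and the same set of variables. Each summand is thus correlated with at most $(i+q_1)!\,q_2!$ summands. Since $E\langle T,\mathrm{He}_e(f)\rangle^2\le e!\,\|T\|_F^2$ and $p/(2k^2)=s/k$, we get
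$$E_0(u_{i,X}^2)\le\frac{(i+q_1)!\,q_2!\,2^i\,\|T\|_F^2}{k(k-1)\cdots(k-i-q_1+1)}\prod_{\text{vertices of }X}e!\prod_{J\text{-vertices}}\frac{s\rho^e}k.$$
The denominator is at least $k^{i+q_1}/2$. Moreover, $(i+q_1)!\le i!D^{q_1}$, $q_2!\le D^{q_2}$ and $e!\le D^e$. This proves (C.3).

*Step 3: expressing $S$ by vertices.* The expansion of a tilted mean in joint cumulants gives
$$Y_d=\sum_{q\ge1}\frac1{q!}\,\mathrm{cum}\{\mathrm{He}_d(f),\underbrace{U(f),\dots,U(f)}_{q}\}.$$
By the diagram formula (Peccati and Taqqu, 2011), a joint cumulant of Hermite tensors is a sum over the connected pairings of their indices that have no pair inside one tensor. Each pair contributes a Kronecker delta. The term $q=1$ equals $J_d$. Thus
$$Y_d=J_d+R_d(J).\tag{C.4}$$
Here $R_d(J)$ is a sum of contractions of $J_{e_1}\otimes\cdots\otimes J_{e_q}$, with $q\ge2$, $d$ free indices and coefficients at most one. Only orders with $d\le\sum e_i\le D$ occur. For given $e_1,\dots,e_q$, the number of contractions is therefore at most $(2D)^{\sum e_i}$.

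A *network* is obtained from a tensor product of vertices by contracting some pairs of indices and ordering the rest. Its *weight* is the product over its vertices of
$$w_e=(2D)^en^{e/4}(\psi_e/k)^{1/2}.$$
The weight of a linear combination of networks is the sum of the weights times the absolute coefficients. Contracting a tensor product of networks gives a network, and the weights multiply.

Let $\omega=\sum_e(2D)^ew_e$. For $e>d_0$, consecutive summands have ratio $(2D)^4n^{1/2}\rho$. This is at most $1/2$ for small $\gamma$, because $b>1/2$. Also,
$$\max_{e\le d_0+2}n^{e/2}\psi_e=n^{(1+a_{\rm low})/2+o(1)}.$$
Hence
$$\omega^2\le n^{(1+a_{\rm low})/2-a+C\gamma},\tag{C.5}$$
and $D^{d_0}\omega\to0$ for small $\gamma$.

We now invert (C.4) for $d\le d_0$. Define
$$J_d^{(0)}=0,\qquad J_d^{(i+1)}=Y_d-R_d(J^{(i)})\quad(d\le d_0),$$
and keep $J_d^{(i)}=J_d$ for $d>d_0$. Each summand of $R_d$ has at least two factors without constant term. So the lowest degree in $J^{(i)}-J$ increases at every step, and $J^{(D)}=J$ in $\mathcal A$.

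Every $J_d^{(i)}$ is a linear combination of networks. Let $\omega_i=\sum_e(2D)^e\,\mathrm{weight}(J_e^{(i)})$, so that $\omega_0\le\omega$. If $\omega_i\le2\omega$, then
$$\mathrm{weight}\{R_d(J^{(i)})\}\le\sum_{q\ge2}\omega_i^q\le8\omega^2\quad\text{and}\quad\omega_{i+1}\le\omega+8d_0(2D)^{d_0}\omega^2\le2\omega.$$
By induction, each $J_d$ has an expansion in networks of weight at most $2\omega$, and $J_2-Y_2$ has one of weight at most $8\omega^2$.

Set the $d$ free indices of a network to $0$. This gives a term whose tensor $T$ has exactly $n^{(\sum e_i-d)/2}$ nonzero entries, all equal to one. Its cost is therefore $n^{-d/4}$ times the weight of the network. Hence $S=tY_2[0]+S'$, where, by (C.5),
$$\mathrm{cost}(S')\le\frac{8t\omega^2}{n^{1/2}}+2\omega k\sum_{i\ge2}\Big(\frac{\tau}{2\rho n^{1/2}}\Big)^i\le C\eta_n\,n^{(a_{\rm low}-a)/2+C\gamma}+o(1).$$
In part (i), this tends to zero for small $\gamma$ because $a>a_{\rm low}$. In part (ii), it does so because $\eta_n\le n^{(a-a_{\rm low})/2-\varepsilon+o(1)}$.

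*Step 4: proof of (C.1).* Write
$$e^S=e^{tY_2[0]}+e^{tY_2[0]}(e^{S'}-1).$$
Expand both parts into terms and realize them by Step 2. This gives $u=u'+u''$. By (C.2), $u\,dP_0$ has the same symbol as $P_\tau$, which is the first claim in (C.1). By (C.3),
$$\|u''\|_2\le2^{1/2}\sum_{i\ge0}\frac{\eta_n^i}{(i!)^{1/2}}\,\{e^{\mathrm{cost}(S')}-1\}\to0.$$

Let $\mathcal E_i$ be the $i$th elementary symmetric polynomial in $g_1^2-1,\dots,g_k^2-1$. Then
$$u'=\sum_{i\le D/2}\frac{t^i\mathcal E_i}{k(k-1)\cdots(k-i+1)}\quad\text{and}\quad\mathcal L=\sum_{i\ge0}\frac{t^i\mathcal E_i}{k^i}.$$
The $\mathcal E_i$ are orthogonal, and $E(t^i\mathcal E_i/k^i)^2\le\eta_n^{2i}/i!$. Since $D\to\infty$ and $D^2=o(k)$, we have $\|u'-\mathcal L\|_2\to0$. This proves (C.1).

*Step 5: consequences.* We have $E_0(\mathcal L)=1$ and $E_0(\mathcal L^2)\le e^{\eta_n^2}$. Apply (C.1) to $G-E_0(G)$ and use the Cauchy–Schwarz inequality. This gives
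$$\mathrm{Adv}_D(\tau)\le(e^{\eta_n^2}-1)^{1/2}+o(1).$$
This is the first claim of part (i). It also proves part (ii), where $\eta_n\to0$.

If $\varphi$ has degree $D$, then (C.1) gives $E_\tau(\varphi)=E_0(\mathcal L\varphi)+o(1)$. By the central limit theorem, $\mathcal L$ converges in law to $\exp(\eta N-\eta^2/2)$ with $N$ standard normal. It is uniformly integrable, being bounded in $L^2$. With $\lambda=\exp(\eta z_\alpha-\eta^2/2)$, we obtain
$$E_0(\mathcal L\varphi)\le\lambda E_0(\varphi)+E_0(\mathcal L-\lambda)_+\le\Phi(\eta-z_\alpha)+o(1).$$

Finally, divide the distance-based statistic by the constant $(1/n_1+1/n_2)(2k)^{1/2}s\rho$. The result is a quadratic polynomial that converges to $N(0,1)$ under $P_0$ and to $N(\eta,1)$ under $P_\tau$. Its moments are bounded, by hypercontractivity given the blocks. Polynomials are dense in $L^2$ of the sum of these two normal laws. A diagonal argument therefore approximates the distance-based test by polynomials whose degree grows arbitrarily slowly. So that test has degree $D$, and Proposition 1 shows that it attains the bound. $\square$
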